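# Exact Approximation Thresholds for $(k,h)$-Subgraphs of Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,h)$-MCS problem asks for a heaviest $k$-colorable induced subgraph whose removal leaves an $h$-colorable graph. Fukunaga, Halldórsson and Nagamochi solved it on interval graphs in their study of rent-or-buy coloring. We determine how much of this survives on perfect graphs, assuming P ≠ NP. For all fixed $k,h\ge 1$, the best polynomial-time approximation ratio is exactly
$$\frac{k(k-1)+\max\{k,h\}}{k(k+h-1)}.$$
When $k$ and $h$ are part of the input, ratio $n^{-1/2}$ is achievable and $n^{-1/2+\epsilon}$ is not, even on comparability graphs or on cocomparability graphs. Chordal graphs then admit no constant ratio. We also show that rent-or-buy coloring of perfect graphs with a fixed budget of $q\ge4$ colors has approximation threshold exactly $(q-1)/2$.

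## 1 Introduction

Suppose a laboratory owns $k$ machines and may borrow up to $h$ more. Certain pairs of jobs cannot share a machine, and each job run on a borrowed machine incurs a fee. Every job must be run. The laboratory wants the expensive jobs on its own machines, but what is left over must fit on the borrowed ones. In terms of the conflict graph, this is the following problem of Fukunaga, Halldórsson and Nagamochi [7].

**Maximum $(k,h)$-Subgraph Problem ($(k,h)$-MCS):**
**Given:** Integers $k,h\ge1$ and a $(k+h)$-colorable graph $G=(V,E)$ with weights $w_v\ge0$.
**Find:** A *$(k,h)$-subgraph*, that is, a set $S\subseteq V$ with $\chi(G[S])\le k$ and $\chi(G-S)\le h$.
**Maximize:** $w(S)$.

Dropping the condition on $G-S$ gives the maximum $k$-colorable subgraph problem, $k$-MCS. In [7], $(k,h)$-MCS is solved on interval graphs by a flow computation. That algorithm underlies the results there on two-tiered rents and threshold colorings of interval graphs. On perfect graphs, the algorithms of [7] color the subgraph and the remainder separately, which can double the number of colors.

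We ask how far the interval graph result can be extended. Feasible solutions are easy to find in any perfect graph, and $k$-MCS has a constant-factor approximation there. It turns out that, in the worst case, an efficient algorithm can do no better than to optimize a single color class and color the rest arbitrarily.

**Our Results and Techniques** All impossibility statements assume P ≠ NP. Define
$$\gamma_j(k,h)=\frac{k(k-1)+(j+1)\max\{k,h\}}{k(k+h-1)},\qquad \gamma=\gamma_0 .$$
In Section 2 we show that $\gamma(k,h)$ is the optimal ratio on perfect graphs for every fixed $k$ and $h$. It equals 1 if $k=1$ or $h=1$, and $2/3$ if $k=h=2$. If the remainder may use $j\le\min\{k,h\}-2$ spare colors, no ratio above $\gamma_j(k,h)$ is possible. As $h\to\infty$, this bound tends to $(j+1)/k$ and is tight within a factor $e/(e-1)$. A ratio independent of $k$ and $h$ therefore needs $\Omega(k)$ spare colors.

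The hard graphs have an obvious, evenly weighted coloring. Each departure from it encodes a labeling of an NP-hard instance. A single departure is never checked, but departures involving disjoint pairs of colors must encode consistent labelings. König's theorem turns this restriction into the exact bound. Without spare colors, the proof does not need the PCP theorem.

In Section 3 we apply the construction to rent-or-buy coloring of perfect graphs. With a fixed budget of $q\ge4$ colors the optimal factor is $(q-1)/2$. By comparison, [7] obtains factor 2 using $2\chi(G)$ colors.

Section 4 treats three classes close to interval graphs, with $k$ and $h$ in the input. On comparability graphs and on cocomparability graphs we rule out ratio $n^{-1/2+\epsilon}$, which matches the exponent of our algorithm. On chordal graphs we rule out ratio $(\log n)^{-c}$ for some $c>0$; here we have no matching algorithm. Interval graphs are exactly the chordal cocomparability graphs, so neither of these two properties alone gives even a constant ratio.

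**Related work** The $k$-MCS problem is polynomial on interval graphs [3, 14]. With 0/1 weights it is also polynomial on comparability and cocomparability graphs [6], and our hard instances in those classes have such weights. On perfect graphs it is NP-hard for $k=2$ [1]. DeHaan and Friggstad [5] proved APX-hardness in that case, noted the greedy ratio $1-1/e$, and gave a PTAS for chordal graphs. We know of no earlier approximation lower bounds specific to $(k,h)$-MCS.

With unit weights, $(k,h)$-MCS has the same optimal solutions as the optimum cost chromatic partition problem with two cost values. Kroon et al. [11] solved that case on interval graphs. Jansen [10] proved polynomial inapproximability for minimizing general color costs on several classes of perfect graphs. Those bounds concern a different objective.

We borrow two techniques. Lemma 1 is a weighted form of a step in the coloring algorithm of Grötschel, Lovász and Schrijver [9]. Viewing a coloring as a sequence of permutations, as we do in Sections 4.2 and 4.3, goes back to Garey et al. [8].

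**Notation** We write $n=|V|$, $q=k+h$ and $[R]=\{1,\dots,R\}$. The clique and independence numbers are $\omega$ and $\alpha$. An algorithm for $(k,h)$-MCS has *ratio* $\rho\le1$ if it always returns weight at least $\rho\cdot OPT$. Color classes may be empty. In perfect graphs, maximum weight independent sets, maximum cliques and optimal colorings are computable in polynomial time [9].

## 2 The $(k,h)$-Subgraph Problem on Perfect Graphs

### 2.1 Approximation

Call an independent set $I$ *removable* if $\omega(G-I)\le q-1$. Every class of a $q$-coloring is removable.

**Lemma 1.** *In a $q$-colorable perfect graph, a heaviest and a lightest removable set can be found in polynomial time.*

*Proof.* We maximize, allowing weights of either sign. Keep a list of $q$-cliques, initially empty, and fix $M>\sum_v|w_v|$. Add $M$ to the weight of each vertex once for every listed clique containing it, and find a maximum weight independent set $I$. Removable sets exist and meet every $q$-clique. Hence $I$ meets all listed cliques, and it maximizes $w$ among the independent sets that do so.

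If $I$ is removable, return it. Otherwise add a $q$-clique of $G-I$ to the list and repeat. The vector $\mathbf 1_I-\frac1q\mathbf 1$ is orthogonal to the incidence vectors of the old cliques but not to that of the new one. The listed vectors thus stay linearly independent, and at most $n$ cliques are added. ∎

**Theorem 1.** *On perfect graphs, $(k,h)$-MCS can be approximated with ratio $\max\{\gamma(k,h),n^{-1/2}\}$ in polynomial time. For $0\le j<k$, one can also find a $(k,h+j)$-subgraph of weight at least $(1-(1-1/k)^{j+1})\,OPT$.*

*Proof.* Let $I$ be a heaviest and $J$ a lightest removable set. An optimal solution consists of $k$ classes of a $q$-coloring, so $w(I)\ge OPT/k$ and $w(V\setminus J)\ge OPT$.

Color $G-I$ with $q-1$ colors, and take $I$ together with the $k-1$ heaviest classes. The weight is at least
$$\frac{h}{q-1}\,w(I)+\frac{k-1}{q-1}\,w(V)\ \ge\ \frac{k(k-1)+h}{k(q-1)}\,OPT.$$
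Alternatively, color $G-J$ with $q-1$ colors and take the $k$ heaviest classes, of weight at least $\frac{k}{q-1}OPT$. The better solution has ratio $\gamma(k,h)$.

We have $\gamma\ge\max\{1/k,k/q\}\ge q^{-1/2}$. If $k\ge n$, the problem is trivial. Otherwise some optimal solution has at least $k$ vertices, so replacing $h$ by $\min\{h,n-k\}$ preserves $OPT$. Then $q\le n$, which gives ratio $n^{-1/2}$.

For the last claim, start from $I$ and add a heaviest independent set of uncovered vertices $j$ times. Each of these $j+1$ sets closes at least a $1/k$ fraction of the remaining gap to $OPT$. Finally add any $k-1-j$ classes of the coloring of $G-I$. The remainder lies in the other $h+j$ classes. ∎

### 2.2 Hardness

A *conflict system* consists of a set $X$ of variables, a label set $[R]$, and a symmetric, irreflexive conflict relation on $X\times[R]$. We call the elements of $X\times[R]$ *choices*. A *labeling* is a set containing one choice $(a,\sigma_a)$ for each $a\in X$.

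**Lemma 2.** *For every fixed $r\ge2$, it is NP-hard to distinguish the following two cases.*

- *Yes: some labeling contains no two conflicting choices.*
- *No: given any $r$ labelings, one can pick a choice from each so that the $r$ choices conflict pairwise.*

*Proof.* For $r=2$, reduce from 3-colorability, with vertices as variables and colors as labels. Let $(a,\sigma)$ and $(a',\sigma')$ conflict if $a=a'$ and $\sigma\ne\sigma'$, or if $aa'$ is an edge and $\sigma=\sigma'$. Two labelings have no conflict between them exactly when they are the same proper coloring.

For general $r$ we use Label Cover. An instance is a bipartite graph with sides $X,Y$ and a map $\pi_{ab}:[R]\to[R]$ for each edge $ab$. An edge is satisfied if its map sends the label of $a\in X$ to that of $b\in Y$. For each $\eta>0$ and a suitable constant $R$, it is NP-hard to distinguish whether all edges can be satisfied or at most an $\eta$ fraction can [4, 13]. Take $\eta=1/r^2$.

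Let $(a,\sigma)$ and $(a',\sigma')$ conflict if $\pi_{ab}(\sigma)\ne\pi_{a'b}(\sigma')$ for some common neighbor $b$. A satisfiable instance gives the Yes case.

In the other case, fix $r$ labelings. Pick $b\in Y$ with probability proportional to its degree, and pick independent uniform neighbors $a_1,\dots,a_r$. For each $s$, project to $b$ the label of $a_s$ in the $s$-th labeling. Two given projections agree with probability at most $\eta$, since one of them defines a randomized labeling of $Y$. By the union bound, some outcome has all projections distinct. ∎

**Theorem 2.** *Fix $k,h\ge2$ and $0\le j\le\min\{k,h\}-2$. Given a weighted $q$-colorable perfect graph, it is NP-hard to distinguish whether*

- *some $(k,h)$-subgraph has weight $w(V)$, or*
- *every $(k,h+j)$-subgraph has weight at most $\gamma_j(k,h)\,w(V)$.*

*Proof.* Take a conflict system from Lemma 2 with $r=j+2$. Put $K=[k]$ and $H=[q]\setminus K$, and view $K\times H$ as the edge set of a complete bipartite graph.

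*Construction.* Each vertex of a base graph $G_0$ has a list, and two vertices are adjacent exactly when their lists are disjoint. The vertices are as follows.

- For each $d\in[q]$ there is a *root* $u_d$ with list $\{d\}$.
- For each $e=(i,c)\in K\times H$ there is a vertex $p_e$, and there are vertices $v_{e,a,t}$ for $a\in X$ and $1\le t<R$. All of these have list $\{i,c\}$.

Set $v_{e,a,0}=p_e$ and $v_{e,a,R}=u_c$. For a choice $\xi=(a,\sigma)$, let
$$P_e(\xi)=\{v_{e,a,\sigma-1},\,v_{e,a,\sigma}\}.$$

We obtain $G$ by adding a *test* for all pairwise disjoint edges $e_1,\dots,e_r$ and all pairwise conflicting choices $\xi_1,\dots,\xi_r$. The test is a clique of $r-1$ new vertices, joined to the following *groups*:

- the $r$ sets $P_{e_s}(\xi_s)$;
- the $q-2r$ singletons $\{u_d\}$ with $d$ in none of the $e_s$.

Any two groups of a test are completely joined in $G_0$.

Give weight $k-1$ to each $u_i$ with $i\in K$, weight 1 to each $p_e$, and weight 0 to all other vertices. Then $w(V)=k(q-1)$.

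The graph is always $q$-colorable. Give $u_d$ color $d$, and give color $c\in H$ to all vertices with list $\{i,c\}$. Each test then sees only $q-r$ colors.

*The graph is perfect.* Regard each two-element list as an edge, and each root $u_d$ as a pendant edge at $d$. This shows that $G_0$ is the complement of the line graph of a bipartite multigraph, so $G_0$ is perfect.

Let $G'$ be an induced subgraph of $G$, and color $G'\cap G_0$ optimally. For each $(i,c)$ in turn, recolor all vertices of $G'$ with list $\{i,c\}$ alike. Use the color of $u_c$ if $u_c$ is present, and otherwise the color of any one of them. A recolored vertex copies a non-neighbor whose neighborhood in $G_0$ contains its own, so the coloring stays proper.

Every group is now monochromatic within $G'$. If a test has $t$ vertices and $s$ nonempty groups in $G'$, then $s+t\le\omega(G')$. The coloring therefore extends to all tests using $\omega(G')$ colors.

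*Yes case.* Take a labeling $\{(a,\sigma_a)\}$ without conflicts. Give $u_d$ color $d$. For $e=(i,c)$, give $v_{e,a,t}$ color $i$ if $t<\sigma_a$ and color $c$ otherwise. Then $P_e(\xi)$ has two colors only if $\xi$ belongs to the labeling. At most one group of any test has two colors, so the test sees at most $q-r+1$ colors and can be colored. All the weight lies in the $k$ colors of $K$.

*No case.* Consider any coloring with $q+j$ colors. Call $e=(i,c)$ *active* if $p_e$ and $u_c$ have different colors. If $e$ is active, then for every $a$ the color changes somewhere along $v_{e,a,0},\dots,v_{e,a,R}$. So there is a labeling all of whose choices $\xi$ have $P_e(\xi)$ two-colored.

Suppose $r$ active edges were pairwise disjoint. Lemma 2 would give a test with $r$ two-colored groups. That test and its neighbors would use $2r+(q-2r)+(r-1)=q+j+1$ colors. Hence
$$\text{the active edges contain no matching of size } j+2. \tag{1}$$
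By König's theorem, they are covered by $j+1$ nodes. For all $K'\subseteq K$ and $H'\subseteq H$, it follows that at most $(j+1)\max\{|K'|,|H'|\}$ edges of $K'\times H'$ are active.

Now let $S$ be a $(k,h+j)$-subgraph. Color $S$ with $k$ colors and $V\setminus S$ with $h+j$ others. Let $S$ contain $x$ roots from $K$ and $y$ roots from $H$, so that $x+y\le k$. Let $z$ count the edges $e=(i,c)$ with $p_e\in S$ and $u_c\notin S$. All these edges are active, and
$$w(S)\le (k-1)x+ky+z=(k-1)(x+y)+y+z .$$

If $x+y<k$, then $(k-1)(x+y)+y\le k(k-1)$ and $z\le(j+1)\max\{k,h\}$.

If $x+y=k$, then every edge $(i,c)$ counted by $z$ has $u_i\in S$. Otherwise $p_{(i,c)}$ and the roots in $S$ would form a $(k+1)$-clique. Thus $z\le(j+1)\max\{x,h-y\}$, and $y+z\le(j+1)\max\{k,h\}$.

In both cases $w(S)\le k(k-1)+(j+1)\max\{k,h\}=\gamma_j(k,h)\,w(V)$. ∎

**Corollary 1.** *Assume P ≠ NP and fix $k,h\ge1$. The best constant ratio achievable in polynomial time for $(k,h)$-MCS on perfect graphs is exactly $\gamma(k,h)$. This remains true for unit weights.*

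*Proof.* If $\min\{k,h\}=1$, then $\gamma=1$ and Theorem 1 suffices. Otherwise combine Theorem 1 with Theorem 2 for $j=0$.

For unit weights, replace each vertex $v$ of positive weight by $Mw_v$ pairwise nonadjacent copies. This preserves perfection. In the Yes case there is a solution of size at least $M\,w(V)$. Any solution projects to one of the original graph, by keeping one copy of each vertex, chosen inside the solution when possible. In the No case its size is therefore at most $\gamma M\,w(V)+n$. Take $M=\lceil n/\epsilon\rceil$ for an arbitrarily small constant $\epsilon>0$. ∎

## 3 Rent-or-Buy Coloring with a Color Budget

In rent-or-buy coloring [7], the weights lie in $(0,1]$ and a coloring costs $\sum_I\min\{w(I),1\}$, summed over its classes. Let $q$-RBC be the problem of minimizing this cost over the $q$-colorings of a $q$-colorable graph.

**Theorem 3.** *Fix $q\ge4$. On perfect graphs, $q$-RBC can be approximated within factor $(q-1)/2$. Approximating it within any smaller constant factor is NP-hard.*

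*Proof.* Extend each of the sets $I$ and $J$ from the proof of Theorem 1 to a $q$-coloring, and return the cheaper coloring.

Suppose an optimal coloring has at most one class of weight at least 1, and let $I^*$ be its heaviest class. Its cost is $w(V)-\max\{w(I^*)-1,0\}$. Since $w(I)\ge w(I^*)$, the coloring containing $I$ costs no more. Otherwise the optimum is at least $2+\min\{w(J),1\}$, while the coloring containing $J$ costs at most $q-1+\min\{w(J),1\}$.

For hardness, use the graph of Theorem 2 with $k=2$, $h=q-2$ and $j=0$. Its weights are 0 and 1; replace each 0 by $\epsilon/n$. The Yes case has cost at most $2+\epsilon$.

In the No case, every class contains one root, and $u_1,u_2$ have weight 1. For $c\in H$, the class of $u_c$ can avoid vertices of weight 1 only if both $(1,c)$ and $(2,c)$ are active. By (1), this happens for at most one $c$. The cost is therefore at least $q-1$. ∎

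## 4 Subclasses of Perfect Graphs

### 4.1 Hardness for Comparability Graphs

**Theorem 4.** *Fix $h\ge k\ge2$. On comparability graphs with 0/1 weights, it is NP-hard to approximate $(k,h)$-MCS with ratio greater than $(\lceil q/k\rceil+k-1)/q$. If $k$ and $h$ are part of the input, ratio $n^{-1/2+\epsilon}$ is NP-hard to achieve for every $\epsilon>0$.*

*Proof.* Take a conflict system with $r=2$. We build an acyclic digraph with *solid* and *dashed* arcs, allowing parallel arcs. The vertices of $G$ are the solid arcs, and two are adjacent if some directed path contains both. Thus $G$ is a comparability graph.

A *potential* is a map $\phi$ from the nodes to $\{0,\dots,k\}\times\{0,\dots,h\}$ that is coordinatewise nondecreasing along all arcs and changes along every solid arc. The solid arcs on which its first coordinate grows form a $(k,h)$-subgraph.

Conversely, a $(k,h)$-subgraph $S$ gives a potential whose first coordinate grows on every arc of $S$. At each node, record the largest number of $S$-arcs on a path ending there, and the largest number of other solid arcs on such a path. We write $|\phi|$ for the sum of the two coordinates.

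*Construction.* Choose $0=b_0<b_1<\dots<b_k=q$ with all differences between 2 and $\lceil q/k\rceil$. *Zone $i$* runs from level $b_{i-1}$ to level $b_i$, and the levels strictly between them are *inner*.

For $0\le\ell\le q$ create nodes $A_\ell$ and $B_\ell$, identified unless $\ell$ is inner. Add solid paths $A_0A_1\cdots A_q$ and $B_0B_1\cdots B_q$, the *rails*. Add also $q$ solid arcs $A_{\ell-1}B_\ell$, the *rungs*. Rungs have weight 1, and all other solid arcs have weight 0.

For each inner $\ell$, each $a\in X$ and $1\le t<R$, add a node $C_{\ell,a,t}$ with solid arcs from $A_{\ell-1}$ and to $B_{\ell+1}$. Set $C_{\ell,a,0}=B_\ell$ and $C_{\ell,a,R}=A_\ell$. For $\xi=(a,\sigma)$, let $P_\ell(\xi)=\{C_{\ell,a,\sigma-1},C_{\ell,a,\sigma}\}$. Each node introduced so far at level $\ell$ occurs after $\ell$ arcs on a solid path of length $q$. Every potential therefore has $|\phi|=\ell$ there.

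For each ordered conflicting pair $(\xi,\zeta)$, add the following, using new nodes $T_\ell$ and $O_\ell$:

- a solid path $T_{b_1}T_{b_1+1}\cdots T_{q-1}$;
- for each $1\le i<k$, a solid path $O_{b_{i-1}+1}\cdots O_{b_i-1}T_{b_i}$;
- for each inner $\ell<b_{k-1}$, dashed arcs from both nodes of $P_\ell(\xi)$ to $O_\ell$;
- for each inner $\ell>b_1$, dashed arcs from $T_{\ell-1}$ to both nodes of $P_\ell(\zeta)$.

Every arc raises the level by one, except the dashed arcs entering the nodes $O_\ell$. So the digraph is acyclic and $\omega(G)=q$.

*Yes case.* Give $A_{b_i}$ first coordinate $i$. At the inner levels of zone $i$, give $A_\ell$ first coordinate $i-1$ and $B_\ell$ first coordinate $i$. The second coordinates are determined by $|\phi|=\ell$. Let $C_{\ell,a,t}$ copy $B_\ell$ if $t<\sigma_a$, and $A_\ell$ otherwise. This is a potential on these nodes, and its first coordinate grows on every rung.

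If a choice $\xi$ is not in the labeling, there is a rail $Z\in\{A,B\}$ such that both nodes of $P_\ell(\xi)$ have value $\phi(Z_\ell)$ at all inner levels. In a conflicting pair $(\xi,\zeta)$, at least one choice has such a rail $Z$.

- If $\xi$ does, put $\phi(O_\ell)=\phi(Z_\ell)$ and $\phi(T_\ell)=\phi(A_\ell)$.
- Otherwise $\zeta$ does; put $\phi(O_\ell)=\phi(B_{\ell+1})$ and $\phi(T_\ell)=\phi(Z_{\ell+1})$.

The rails meet at each $b_i$, so every new solid arc copies the values of a rail arc. The dashed arcs are respected because $\phi(A_{\ell-1})\le\phi(C_{\ell,a,t})\le\phi(B_{\ell+1})$. Hence $OPT=q$.

*No case.* Take the potential of a solution $S$. Call a zone *split* if $\phi(A_\ell)\ne\phi(B_\ell)$ at one of its levels. As in Theorem 2, such a level yields a labeling for whose choices $\xi$ the potential is nonconstant on $P_\ell(\xi)$.

Suppose two zones are split, at levels $\ell<\ell'$. Then for some conflicting pair $(\xi,\zeta)$, the potential is nonconstant on both $P_\ell(\xi)$ and $P_{\ell'}(\zeta)$. The value $\phi(O_\ell)$ dominates two distinct vectors of sum $\ell$, so $|\phi(O_\ell)|\ge\ell+1$. Likewise $|\phi(T_{\ell'-1})|\le\ell'-1$. This is impossible, since a solid path of length $\ell'-1-\ell$ leads from $O_\ell$ to $T_{\ell'-1}$.

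So at most one zone is split. Let $d_i$ be the growth of the first coordinate across zone $i$, so that $\sum_i d_i\le k$. An unsplit zone has at most $d_i$ rungs in $S$. A split zone has $d_i\ge1$ and at most $\lceil q/k\rceil$ rungs. Thus $w(S)\le\lceil q/k\rceil+k-1$.

*Size.* If the conflict system has size $N$, then $n=O(qN)$. For a large constant $t$, take $k=N^t$ and $q=k^2$. The ratio between the two cases is below $2/k$, and $n=O(k^{2+1/t})$. This proves the second claim. ∎

For $h\ge k$ we have $\gamma\ge 1/k+(k-2)/q$. The first bound in Theorem 4 is therefore less than $\gamma+2/q\le(1+2/\sqrt q)\,\gamma$. The proof also applies to Pre-$(k,h)$-MCS [7], in which $S$ must contain a prescribed set. Prescribing the rungs shows that even feasibility is NP-complete on comparability graphs for $k=h=2$.

### 4.2 Hardness for Cocomparability Graphs

We build graphs along $q$ *lanes*. A *frontier* is a clique with one vertex in each lane, and we start from a single frontier. A *gate* consists of a set $L$ of lanes and a set $F\subseteq L\times L$ of permitted moves that contains a permutation of $L$.

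Applying a gate creates a new vertex in each lane of $L$. These vertices, together with the frontier vertices outside $L$, form the next frontier. For $\lambda,\mu\in L$, the old vertex of lane $\lambda$ is joined to the new vertex of lane $\mu$ unless $(\lambda,\mu)\in F$.

In a $q$-coloring, each frontier carries every color once. A gate moves the colors on $L$ by a permutation contained in $F$, and every sequence of such permutations gives a proper coloring. A $(k,h)$-subgraph is the union of $k$ color classes, whose colors we call *tokens*.

Any sequence of gates produces a cocomparability graph. To see this, orient each non-edge from the older vertex to the newer one. If $u\to v$, then $u$ is outside the frontier once $v$ has been created. So $u$ is nonadjacent to all vertices created after $v$, and the orientation is transitive.

We use two kinds of gate. A *shuffle* has $F=L\times L$. A *switch* acts on lanes $a_i,b_i,f_i$ for $i\in\mathbb Z_m$, and its $F$ is the union of the two permutations
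$$(a_i\mapsto a_i,\ \ b_i\mapsto f_i,\ \ f_i\mapsto b_i)\qquad\text{and}\qquad(b_i\mapsto b_i,\ \ a_{i+1}\mapsto f_i,\ \ f_i\mapsto a_i).$$
As a bipartite graph, with primes marking the new side, $F$ is the single cycle $\cdots a_i\,a_i'\,f_i\,b_i'\,b_i\,f_i'\,a_{i+1}\cdots$. It therefore contains no other permutation. A switch leaves the colors on either the $a$-lanes or the $b$-lanes in place, and sends the colors on the other side to the $f$-lanes.

**Theorem 5.** *For every $\epsilon>0$, with $k$ and $h$ part of the input, it is NP-hard to approximate $(k,h)$-MCS with ratio $n^{-1/2+\epsilon}$ on cocomparability graphs with 0/1 weights.*

*Proof.* For every $\delta>0$, it is NP-hard to distinguish $\alpha(\Gamma)\ge N^{1-\delta}$ from $\alpha(\Gamma)\le N^\delta$ for $N$-vertex graphs $\Gamma$ [15]. Fix a constant $t$ and put $k=\lceil N^{1-\delta}\rceil^t$. Create a *work lane* for each tuple in $V(\Gamma)^t$, and repeat the following stage $k$ times.

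1. Shuffle the work lanes, and give weight 1 to $k$ of the new vertices.
2. Shuffle the work lanes again.
3. For each coordinate $s\in[t]$ and each edge $uv$ of $\Gamma$, apply a switch. Its $a$-lanes are the tuples with $u$ in coordinate $s$, and its $b$-lanes are those with $v$ there. Its $f$-lanes are $N^{t-1}$ spare lanes used by no other gate.

All other weights are 0. Let $q$ be the total number of lanes and $h=q-k$. Then $n=O(kN^{t+1})=O(N^{2t+1})$.

Suppose $\Gamma$ has an independent set $U$ of size $\lceil N^{1-\delta}\rceil$. In each stage, move the tokens to the weighted vertices and then to the lanes $U^t$. Each switch has tokens on at most one side, and we leave that side in place. The total weight is $k^2$.

Now suppose $\alpha(\Gamma)\le N^\delta$. A token *survives* a stage if it is on work lanes throughout the stage. Survivors do not move in Step 3, so the entries of their lanes in any one coordinate form an independent set. At most $\alpha(\Gamma)^t$ tokens survive each stage.

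A token that leaves the work lanes never returns. It therefore survives every stage in which it collects weight, except possibly the last one. The total weight is at most $k+k\,\alpha(\Gamma)^t\le2kN^{\delta t}$.

The ratio between the two cases is at most $2N^{-(1-2\delta)t}$. The theorem follows by taking $\delta$ small and $t$ large. ∎

### 4.3 Hardness for Chordal Graphs

A shuffle glues a new clique to the graph along a clique. Graphs built from shuffles alone are therefore chordal, even if several branches continue from the same frontier. We use such branching in place of switches.

**Theorem 6.** *There is a constant $c>0$ such that, with $k$ and $h$ part of the input, it is NP-hard to approximate weighted $(k,h)$-MCS with ratio $(\log n)^{-c}$ on chordal graphs.*

*Proof.* Let $\Gamma$ be an $N$-vertex graph whose edges are partitioned into $D$ matchings. Let $k\le N$ and $g$ be integers such that either $\alpha(\Gamma)\ge k$ or $\alpha(\Gamma)\le k/g$. Put $\tau=Dg$. Use $N$ work lanes, named by the vertices of $\Gamma$, and $\tau N$ spare lanes. Thus $h=(\tau+1)N-k$. For $s=1,\dots,\tau$, stage $s$ is as follows.

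1. Shuffle the work lanes, and give weight $D^{1-s}$ to $k$ of the new vertices.
2. Shuffle the work lanes again.
3. Start one branch for each matching. In that branch, for each edge $uv$ of the matching, shuffle lanes $u$ and $v$. Then retire lane $v$ and pass its name to an unused spare lane. Every branch continues with its own copy of the next stage.

All other weights are 0. If $\alpha(\Gamma)\ge k$, place the tokens on the weighted vertices in Step 1 and on an independent set in Step 2. No token need ever be retired, and the total weight is $\tau k$.

Otherwise, fix a solution and follow a uniformly random sequence of branches. Let $x_s$ be the number of tokens on work lanes at the start of stage $s$. The solution has weight at most $\sum_s\mathbb E[x_s]$.

After Step 2, these tokens span at least $x_s-\alpha(\Gamma)$ edges of $\Gamma$. Each spanned edge in the chosen matching retires a token. A token is retired at most once, so $\sum_s(\mathbb E[x_s]-\alpha(\Gamma))/D\le k$. The weight is thus at most $\tau\alpha(\Gamma)+Dk\le2\tau k/g$. The ratio between the two cases is at most $2/g$, and $n=O(N(D^\tau+\tau))$.

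It remains to supply $\Gamma$. For some constants $\Delta$ and $\mu_1>\mu_0>0$, it is NP-hard to distinguish $\alpha\ge\mu_1N_0$ from $\alpha\le\mu_0N_0$ in $N_0$-vertex graphs of maximum degree $\Delta$ [4, 12]. We apply the derandomized product of Alon et al. [2].

Take a $d$-regular expander on the same vertices, with nontrivial eigenvalues at most $\lambda d$ in absolute value. Here $\lambda<\min\{\mu_0,\mu_1-\mu_0\}/7$ and $d$ are constants. By [2], the fraction of $t$-vertex walks that stay in a given set of density $\mu>6\lambda$ lies between $\mu(\mu-2\lambda)^{t-1}$ and $\mu(\mu+2\lambda)^{t-1}$.

The vertices of $\Gamma$ are the $t$-vertex walks that visit an independent set of the original graph. Two walks are adjacent if their union is not independent. The bounds above give a gap $g=2^{\Omega(t)}$. The maximum degree of $\Gamma$ is at most $\Delta t^2d^{t-1}$, so greedy edge coloring gives $D=2^{O(t)}$.

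Let $t$ be a sufficiently small constant multiple of $\log\log N_0$. Then $D^\tau\le N_0$, the reduction runs in polynomial time, and $g=(\log n)^{\Omega(1)}$. ∎
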